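# FedSweep: The Round Complexity of Federated Optimization with Almost Commuting Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local training is known to save communication when the clients' Hessians are nearly equal. We show that it is enough for them to nearly *commute*. Consider $m$ convex, $L$-smooth, $C^2$ losses whose average is $\mu$-strongly convex. Suppose that at every point the commutators of their Hessians have norm at most $\Gamma$. With full participation, our augmented Lagrangian method, FedSweep, needs
$$\tilde O\Big(\min\Big\{\sqrt{L/\mu},\ \sqrt m+m^{3/8}\,\Gamma^{1/4}\mu^{-1/2}\Big\}\Big)$$
rounds and $\tilde O(\sqrt{L/\mu})$ gradient evaluations per client. For $m\ge16$, $L/\mu\ge32$ and high accuracy, we prove a lower bound that matches this round count up to logarithms. It holds for all span algorithms, even with unlimited local computation and message size. The upper bound extends to weakly convex losses, and so does the lower bound unless the commutators are very small. Finally, methods that use one gradient or exact proximal step per round, with boundedly many preset penalties, need polynomially many rounds in $L/\mu$ even for two commuting quadratics.

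## I. Introduction

Communication is the main cost in Federated Learning (FL), and local training is the main way to reduce it. Gong, Li and Freris [1] proposed FedADMM, in which each client minimizes a local augmented Lagrangian. They report large savings on label-skewed data and attribute them to dual variables that adapt to heterogeneity. They also observe a benefit from starting with a small penalty and raising it later. Their theorem, however, requires a fixed penalty larger than the smoothness constant, and it shows no gain over gradient descent.

This leaves a basic question: which kinds of heterogeneity can local augmented Lagrangians absorb? Dual variables cancel linear differences between losses. Differences in curvature appear to be another matter. If the Hessians differ by $\delta$, then about $\sqrt{\delta/\mu}$ rounds are necessary in the worst case [2]. For clients holding different classes, $\delta$ can be of order $L$.

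We show that much of this difference is harmless. Two clients may disagree completely about the *size* of the curvature, and the problem can still be solved in polylogarithmically many rounds if they agree on its *directions*. The commutator $[X,Y]=XY-YX$ of their Hessians measures the disagreement about directions.

**Contributions**:

- We prove the upper bound in the abstract for general convex $C^2$ losses with a strongly convex average. Only Hessians at the same point are compared. No common eigenbasis or bound on third derivatives is needed.
- We prove a nearly matching lower bound for span algorithms. It shows that both $\sqrt m$ and the exponent $3/8$ are sharp.
- Both bounds are proved under a three-parameter condition that contains Hessian similarity of convex losses as a special case. They extend to weakly convex losses, with the restrictions stated in Theorem 2.
- We show that the penalty has to vary, for methods that make one gradient or exact proximal step per round with preset penalties.

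## II. Related work

For smooth strongly convex problems, accelerated gradient descent and ProxSkip [9] use $\tilde O(\sqrt{L/\mu})$ rounds. Arjevani and Shamir [2] showed that this is optimal under a span assumption, and proved the lower bound under Hessian similarity. Methods that exploit similarity include DANE [3], gradient sliding [4], and sampled and stabilized variants [5], [6]. Recent analyses of SCAFFOLD [7] and local SGD [8] also rely on it. For two commuting Hessians at distance of order $L$, these similarity guarantees are polynomial in $L/\mu$.

The closest precedent is the theory of alternating direction implicit (ADI) methods [10]. For a sum of two commuting positive definite matrices, geometrically spaced shifts give a logarithmic dependence on the condition number. The limits of this approach are described by Zolotarev numbers [12], and Widlund [11] treated some noncommuting elliptic problems. These results concern linear systems. We know of no earlier round bound in terms of pointwise commutators of general convex losses.

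Several of our tools are borrowed. Averages of Moreau envelopes appear in FL in [22]. Doubling a regularizer to make gradients small is due to Allen-Zhu [13]. Our outer loop is an accelerated proximal method in the style of Monteiro and Svaiter [14]. The ratio bounded in Lemma 2 is a form of the differential gradient diversity of Yin et al. [15].

The lower bound slows down the chains of Nesterov [21] and Carmon et al. [20]. Scaman et al. [19] slow such a chain by distance in a network. Our delay comes instead from the approximate degree of the OR function [17], through a variant of Špalek's dual polynomial [18].

## III. Algorithm

The goal is to find $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\varepsilon$, where
$$f=\frac1m\sum_{i=1}^m f_i .$$
All algorithms start at the origin, and we assume $\varepsilon<g_0:=\|\nabla f(0)\|$. Every client takes part in every round, except in Remark 3. We write $\operatorname{rms}(v_i)=(\frac1m\sum_i\|v_i\|^2)^{1/2}$.

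### A. Proposed Algorithm: FedSweep

The method uses parameters $L,\sigma,\alpha,\omega,\lambda$, which are specified in Section IV. For an anchor $a$ and a center $z$, let
$$\phi=f+\sigma\|\cdot-a\|^2,\qquad h_i=f_i+\sigma\|\cdot-a\|^2+\tfrac\lambda2\|\cdot-z\|^2,\qquad h=\tfrac1m\textstyle\sum_i h_i .$$
In the convex case $\sigma=0$, so $\phi=f$. Put
$$\nu=\sigma+\lambda,\qquad K=\lceil\log_2(4L/\nu)\rceil+3,\qquad \chi=110^2K\omega .$$
Clients solve the local problem of [1], which is to minimize over $w$
$$\mathcal L_i(w,y_i,\theta)=h_i(w)+\langle y_i,w-\theta\rangle+\tfrac\rho2\|w-\theta\|^2 .$$

**Algorithm 1: Sweep$(x)$**

1. Collect the gradients at $x$. Set $y_i=\nabla h(x)-\nabla h_i(x)$, $g=\|\nabla h(x)\|$, $\eta=g/(10\sqrt K)$ and $\theta_0=x$.
2. For $k=0,\dots,K-1$, set $\nu_k=2^{k-2}\nu$ and $\rho=\rho_k=\chi\nu_k$. Starting from $\theta_k$, the server runs $O(\sqrt\chi\log\chi)$ accelerated gradient steps on
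$$\Phi_k(\theta)=\frac1m\sum_i\min_w\mathcal L_i(w,y_i,\theta)+\frac{\nu_k}2\|\theta-\theta_k\|^2$$
and calls the result $\theta_{k+1}$.
3. Return $\theta_K$.

Each gradient step takes one round. Given $\theta$, client $i$ returns $w_i$ with
$$\|\nabla_w\mathcal L_i(w_i,y_i,\theta)\|\le\xi:=\eta/(16\sqrt{\chi+1}), \tag{1}$$
and the server uses $\rho_k(\theta-\frac1m\sum_i w_i)+\nu_k(\theta-\theta_k)$ as the gradient.

A *proximal step at $z$* starts from $x=z$ and repeats Sweep until
$$\|\nabla\phi(x)+\lambda(x-z)\|\le\lambda\|x-z\| . \tag{2}$$
An *epoch* starts from $x_0=v_0$ and makes $T=\lceil4\sqrt{\lambda/\alpha}\rceil$ iterations. With $\tau_t=2/(t+2)$, it computes $x_{t+1}$ by a proximal step at $z_t=(1-\tau_t)x_t+\tau_tv_t$, and sets
$$v_{t+1}=v_t-\nabla\phi(x_{t+1})/(\lambda\tau_t).$$

FedSweep starts with $a=0$ and repeats epochs, each from the previous output $x$. After an epoch it stops if $\|\nabla f(x)\|\le\varepsilon$. Otherwise it moves the anchor $a$ to $x$ if
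$$\|\nabla\phi(x)\|\le\sigma\|x-a\| . \tag{3}$$

If $\omega\lambda\ge L$, sweeps are unnecessary. We then replace $\lambda$ by $3L$ and use $x=z-\nabla\phi(z)/(3L)$ as the proximal step.

### B. Connections with Existing Work

FedADMM keeps the penalty fixed and updates a client's dual variable whenever that client is active. A sweep keeps the dual variables fixed and doubles the penalty at each stage. Small penalties resolve directions of low curvature, and large penalties resolve stiff ones, as the shifts in ADI do. The local problem has the same form as in FedADMM, and each client exchanges $O(1)$ model-sized vectors per round.

## IV. Analysis

**Assumption 1.** Each $f_i$ is $C^2$ with $-\sigma I\preceq\nabla^2f_i\preceq LI$, and one of the following holds.

- **(C)** $\sigma=0$ and $f$ is $\mu$-strongly convex. We set $\alpha=\mu$.
- **(N)** $0<\sigma\le L$ and $f(0)-\inf f\le\Delta$. We set $\alpha=\sigma$.

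**Assumption 2.** There are $\omega\ge1$ and $\Gamma,\delta\ge0$ with the following property. For every $x$ there are symmetric matrices $Q_1,\dots,Q_m$, with mean $Q$, such that for all $i$
$$0\preceq Q_i\preceq\omega Q,\qquad \|[Q_i,Q]\|\le\Gamma,\qquad \|\nabla^2f_i(x)+\sigma I-Q_i\|\le\delta .$$

The algorithm does not know these matrices. Define
$$\kappa=\frac L\alpha,\qquad \lambda_0=\delta+\omega^{-1/4}\Gamma^{1/2},\qquad \lambda=\alpha+\lambda_0,\qquad \Lambda=\min\{L,\omega\lambda\}.$$
The notation $\tilde O$ hides powers of $\log(2\kappa)$ and $\log(2g_0/\varepsilon)$.

**Theorem 1.** Under Assumptions 1 and 2, FedSweep finds $x$ with $\|\nabla f(x)\|\le\varepsilon$. The number of rounds is
$$O\Big(\sqrt{\Lambda/\mu}\,\log^{7/2}(2\kappa)\log(2\kappa g_0/\varepsilon)\Big)\quad\text{in case (C)},$$
$$O\Big(\sqrt{\Lambda/\sigma}\,\big(1+\sigma\Delta/\varepsilon^2\big)\log^{9/2}(2\kappa)\Big)\quad\text{in case (N)}.$$
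Each client evaluates $\tilde O(\sqrt\kappa)$ gradients in case (C), and $\tilde O(\sqrt\kappa(1+\sigma\Delta/\varepsilon^2))$ in case (N).

**Remark 1**: Suppose only that $\|[\nabla^2f_i(x),\nabla^2f_j(x)]\|\le\Gamma$ for all $i,j,x$. Taking $Q_i=\nabla^2f_i(x)+\sigma I$ gives Assumption 2 with $\omega=m$ and $\delta=0$. This yields the bound in the abstract.

If instead $\|\nabla^2f_i-\nabla^2f\|\le\delta$, take $Q_i=\nabla^2f(x)+\sigma I$. Then $\omega=1$ and $\Gamma=0$, and case (C) recovers the similarity rate up to logarithms.

**Table I.** Round guarantees for strongly convex problems, omitting logarithms.

| Method | Guarantee | Worst case of the guarantee for two clients with commuting Hessians |
|---|---|---|
| Accelerated gradient [21], ProxSkip [9] | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Similarity methods [4], [6] | $\sqrt{1+\delta/\mu}$ | $\sqrt\kappa$ |
| FedSweep | $\min\{\sqrt\kappa,\ \sqrt{\omega(1+\delta/\mu)}+\omega^{3/8}\Gamma^{1/4}\mu^{-1/2}\}$ | $1$ |

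**Remark 2**: The parameter $\omega$ need not grow with $m$. Let $f_i=\sum_c\pi_{ic}\ell_c$ be mixtures of convex class losses, with the classes equally frequent overall. Then $\omega$ can be taken to be the number of classes, and $\Gamma$ the largest commutator norm of two class Hessians. The latter vanishes if the class losses depend on orthogonal subspaces. Deviations from this model can be charged to $\delta$.

Other examples with $\Gamma=0$ are losses that are separable in an unknown orthonormal basis, and radial losses $\varphi_i(\|x\|^2)$. In the radial case the eigenvectors vary with $x$. Arbitrary linear terms may be added in all these examples.

**Remark 3**: The values $\omega,\Gamma,\delta$ need not be known. The analysis remains valid when $\omega$ and $\lambda$ are overestimated. One can therefore interleave the gradient version with one copy for each pair $(\omega',\lambda')=(2^j,2^l\alpha)$, $j,l\ge0$, satisfying $\omega'\lambda'<L$. This multiplies the round count by $O(\log^2 2\kappa)$.

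If each client is active with conditional probability at least $p_{\min}$, as in [1], the server can hold each query until all clients have answered. By a union bound, this multiplies the expected round count by $O(\log(2m)/p_{\min})$.

For the lower bound, set $V_0=\{0\}$. Let $V_{r,i}$ be the smallest linear subspace that contains $V_r$ and is mapped into itself by $\nabla f_i$, and let $V_{r+1}=\sum_iV_{r,i}$. A **span algorithm** is one whose output after $R$ rounds lies in $V_R$.

Within a round, this allows any number of gradient steps, Newton steps and exact solutions of strongly convex local Lagrangians. Any number of vectors may be exchanged. The class is a rotation-invariant variant of the model in [2], without coordinatewise scalings. It contains FedSweep.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds whenever $16\le\omega\le m$, $\kappa\ge32$ and $\Gamma,\delta\ge0$.

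(a) There is a quadratic instance of case (C), satisfying Assumption 2, on which every span algorithm needs at least $c\sqrt{\Lambda/\mu}$ rounds to reach $\|\nabla f(x)\|\le c\,g_0/\kappa$.

(b) Suppose $\sigma\le\lambda_0$ and $\sigma\Delta\ge C\varepsilon^2$. There is an instance of case (N), satisfying Assumption 2, on which every span algorithm needs at least $c\sqrt{\Lambda\sigma}\,\Delta/\varepsilon^2$ rounds to reach $\|\nabla f(x)\|\le\varepsilon$.

If $\delta=0$, these instances also satisfy the pairwise commutator bound of Remark 1.

Next, fix penalties $\rho_1,\dots,\rho_J\ge0$, which may depend on $\mu$ and $L$. In each round of a **$J$-penalty method**, client $i$ receives vectors $v$ from the span of all earlier replies. For each one it returns $\nabla f_i(v)$, or a minimizer of $f_i(w)-\langle v,w\rangle+\frac{\rho_j}2\|w\|^2$ for some $j$. This covers FedADMM, FedProx and DANE with exact local solutions and a fixed penalty, with or without momentum.

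**Theorem 3.** Let $\kappa^{1/(J+1)}\ge256$. For all $\rho_1,\dots,\rho_J$ and $R$, there are two quadratics with commuting Hessians and spectra in $[\mu,L]$ such that every $J$-penalty method has, after $R$ rounds,
$$\|\nabla f(x)\|\ge g_0\exp\Big(-8\big((J+1)R+1\big)\kappa^{-1/(4J+4)}\Big).$$

For fixed $J$, halving the gradient therefore takes $\kappa^{\Omega(1)}$ rounds. FedSweep takes polylogarithmically many on the same instances.

## V. Conclusion

For convex losses with a strongly convex average, bounded Hessian commutators allow $L$ to be replaced by $\min\{L,\ m\mu+m^{3/4}\sqrt\Gamma\}$ in the round complexity. Under the conditions of Theorem 2, this is optimal for span algorithms up to logarithms.

We do not determine the logarithmic factors or prove a lower bound beyond span algorithms. In the nonconvex case our bound improves on gradient methods only when $\omega\sigma\ll L$, and we do not know whether it is tight when $\lambda_0\ll\sigma$. We report no experiments, and the size of the commutators in neural network training remains an empirical question.

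## VI. Full proof

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Upper bound

In Lemmas 1–3 we assume $\omega\lambda<L$. Then each $h_i$ is $\nu$-strongly convex and $4L$-smooth. Also $\nu\ge\delta$ and $\nu^2\ge\Gamma/\sqrt\omega$.

**Lemma 1**: For all $x$ and $v$,
$$\operatorname{rms}(\nabla^2h_i(x)v)\le5\sqrt\omega\,\|\nabla^2h(x)v\| .$$

*Proof*: Let $A=Q+\nu I$ and $M_i=A^{-1/2}Q_iA^{-1/2}$. Then $0\preceq M_i\preceq\omega I$ and $\frac1m\sum_iM_i\preceq I$. Hence $\frac1m\sum_iM_i^2\preceq\omega I$. Moreover,
$$Q_iA^{-1}=M_i+[Q_i,A^{-1/2}]A^{-1/2}.$$
The formula $A^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(A+tI)^{-1}dt$ gives
$$[Q_i,A^{-1/2}]=\frac1\pi\int_0^\infty t^{-1/2}(A+tI)^{-1}[Q,Q_i](A+tI)^{-1}dt .$$
This matrix has norm at most $\frac\Gamma\pi\int_0^\infty t^{-1/2}(\nu+t)^{-2}dt=\Gamma/(2\nu^{3/2})$. Therefore
$$\operatorname{rms}(Q_iv)\le\Big(\sqrt\omega+\frac\Gamma{2\nu^2}\Big)\|Av\|\le\tfrac32\sqrt\omega\,\|Av\| .$$

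Put $H=\nabla^2h(x)\succeq\nu I$. Since $\|A-H\|\le\delta\le\nu$, we have $\|Av\|\le2\|Hv\|$. Also $\|(\nabla^2h_i(x)-Q_i)v\|\le(\delta+\nu)\|v\|\le2\|Hv\|$. The total is at most $(3\sqrt\omega+2)\|Hv\|$. ∎

Hessians at different points need not commute, so we do not integrate Lemma 1 along a segment of models. We use a segment of gradients.

**Lemma 2**: For all $x$ and $u$,
$$\operatorname{rms}(\nabla h_i(u)-\nabla h_i(x))\le5\sqrt\omega\,\|\nabla h(u)-\nabla h(x)\| .$$
In particular, the dual variables of Sweep$(x)$ satisfy
$$\operatorname{rms}(\nabla h_i(u)+y_i)\le11\sqrt\omega\,g\qquad\text{whenever }\|\nabla h(u)\|\le g. \tag{4}$$

*Proof*: By strong convexity, $\nabla h$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Let $p=\nabla h(u)-\nabla h(x)$, and define $x(t)$ by $\nabla h(x(t))=\nabla h(x)+tp$. Then $\nabla^2h(x(t))x'(t)=p$. Lemma 1 gives $\operatorname{rms}(\frac d{dt}\nabla h_i(x(t)))\le5\sqrt\omega\|p\|$. Integrating over $[0,1]$ proves the first claim.

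For (4), write $\nabla h_i(u)+y_i=\nabla h_i(u)-\nabla h_i(x)+\nabla h(x)$ and use $\|p\|\le2g$. ∎

**Lemma 3**: Sweep$(x)$ returns a point with $\|\nabla h(\theta_K)\|\le g/2$. It uses $O(\sqrt\omega\log^{5/2}2\kappa)$ rounds and $\tilde O(\sqrt{L/\lambda})$ gradients per client.

*Proof*: Let $\tilde\theta_k$ minimize $\Phi_k$, and let $u_k$ minimize $h+\frac{\nu_k}2\|\cdot-\theta_k\|^2$. Put
$$p_k=\nabla h(u_k)=\nu_k(\theta_k-u_k),\qquad e_k=\theta_{k+1}-u_k .$$
We prove by induction, for $k<K$, that
$$\|p_k\|^2\le g^2/25+4k\eta^2,\qquad \nu_k\|e_k\|\le\eta . \tag{5}$$
The first inequality implies $\|p_k\|\le\sqrt2\,g/5$. It holds for $k=0$, because strong convexity gives $\|x-u_0\|\le g/(\nu+\nu_0)$ and $\nu_0=\nu/4$. Assume it holds for $k$.

*Error from relaxing consensus.* Let $w_i$ be the exact local solutions at $\tilde\theta_k$. Set
$$s_i=\nabla h_i(w_i)+y_i=\rho_k(\tilde\theta_k-w_i),\qquad r_i=\nabla h_i(u_k)+y_i .$$
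Since $\sum_iy_i=0$, their means are $\nu_k(\theta_k-\tilde\theta_k)$ and $\nu_k(\theta_k-u_k)$. Monotonicity of each $\nabla h_i$ gives
$$0\le\frac1m\sum_i\langle s_i-r_i,w_i-u_k\rangle=-\nu_k\|\tilde\theta_k-u_k\|^2+\frac1{m\rho_k}\sum_i\langle r_i-s_i,s_i\rangle .$$
Using $\langle r_i-s_i,s_i\rangle\le\|r_i\|^2/4$ and (4), we obtain
$$\nu_k\|\tilde\theta_k-u_k\|\le\frac{\operatorname{rms}(r_i)}{2\sqrt\chi}\le\frac\eta2 . \tag{6}$$
In particular, $\nu_k\|\theta_k-\tilde\theta_k\|\le g$.

*Error of the server's method.* The first term of $\Phi_k$ is the average of the Moreau envelopes of $h_i+\langle y_i,\cdot\rangle$. So $\Phi_k$ is $\nu_k$-strongly convex and $(\chi+1)\nu_k$-smooth. Each local problem is $\rho_k$-strongly convex, so by (1) the server's gradient has error at most $\xi$.

Put $q=1-(\chi+1)^{-1/2}$. By [16, Proposition 4], the accelerated iterates $\theta^{(t)}$ satisfy
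$$\sqrt{\Phi_k(\theta^{(t)})-\min\Phi_k}\le q^{t/2}\Big(\sqrt{2(\Phi_k(\theta_k)-\min\Phi_k)}+\sqrt{2/\nu_k}\,\sum_{j=1}^t\xi q^{-j/2}\Big).$$
Consequently,
$$\nu_k\|\theta^{(t)}-\tilde\theta_k\|\le\sqrt{\chi+1}\,\big(\sqrt2\,q^{t/2}g+4\xi\big). \tag{7}$$
This is at most $\eta/2$ after $O(\sqrt\chi\log\chi)$ steps. Together with (6), it gives $\nu_k\|e_k\|\le\eta$.

*Accumulation of errors.* We have $\nu_{k+1}(u_{k+1}-u_k)=\nu_{k+1}e_k-p_{k+1}$. Monotonicity of $\nabla h$ and Young's inequality give
$$0\le2\langle p_{k+1}-p_k,\ \nu_{k+1}e_k-p_{k+1}\rangle\le\nu_{k+1}^2\|e_k\|^2+\|p_k\|^2-\|p_{k+1}\|^2 .$$
Since $\nu_{k+1}\|e_k\|\le2\eta$, this completes the induction. As $\nu_{K-1}\ge4L$,
$$\|\nabla h(\theta_K)\|\le\|p_{K-1}\|+4L\|e_{K-1}\|\le\sqrt2\,g/5+g/10\le g/2 .$$

*Cost.* There are $O(K\sqrt\chi\log\chi)$ rounds, where $K=O(\log2\kappa)$ and $\omega\le\kappa$.

We have $\|u_k-x\|\le2g/\nu$. By (6) and (7), every query $\theta$ is therefore within $O(\sqrt\chi\,g/\nu)$ of $x$. At $w=\theta$, the local gradient has norm at most $g+4L\|\theta-x\|\le(2\kappa)^{O(1)}\xi$. Accelerated gradient descent from this point reaches (1) in $O(\sqrt{1+L/\rho_k}\log2\kappa)$ steps. Summing over rounds gives $\tilde O(\sqrt\omega+\sqrt{L/\nu})=\tilde O(\sqrt{L/\lambda})$. ∎

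**Lemma 4**: An epoch halves the distance to the minimizer $x_\phi$ of $\phi$.

*Proof*: The function $\phi$ is $\alpha$-strongly convex. Let $p=\nabla\phi(x_{t+1})$ and $E_t=\phi(x_t)-\phi(x_\phi)$. Squaring (2) gives $\langle p,z_t-x_{t+1}\rangle\ge\|p\|^2/(2\lambda)$. So for every $u$,
$$\phi(x_{t+1})\le\phi(u)+\langle p,z_t-u\rangle-\|p\|^2/(2\lambda).$$
Taking $u=(1-\tau_t)x_t+\tau_tx_\phi$ yields
$$E_{t+1}\le(1-\tau_t)E_t+\tfrac{\lambda\tau_t^2}2\big(\|v_t-x_\phi\|^2-\|v_{t+1}-x_\phi\|^2\big).$$
Divide by $\tau_t^2$ and telescope, using $\tau_0=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. This gives $E_T\le2\lambda\|x_0-x_\phi\|^2/(T+1)^2$. Strong convexity and the choice of $T$ finish the proof. ∎

**Proof of Theorem 1.** Suppose $\omega\lambda<L$. If (2) fails at $x$, then
$$\|\nabla h(z)\|\le\|\nabla h(x)\|+4L\|x-z\|\le(1+4L/\lambda)\|\nabla h(x)\| .$$
By Lemma 3, a proximal step therefore takes $O(\log2\kappa)$ sweeps. An epoch costs $O(\sqrt{\Lambda/\alpha}\log^{7/2}2\kappa)$ rounds and $\tilde O(\sqrt\kappa)$ gradients per client. If $\omega\lambda\ge L$, the gradient step satisfies (2) because $\phi$ is $3L$-smooth, and the same bounds hold.

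In case (C), $j$ epochs give $\|\nabla f(x)\|\le2^{-j}\kappa g_0$, which proves the claim.

In case (N), let $d_0=\|a-x_\phi\|$. After $j\ge1$ epochs with anchor $a$, we have $\|\nabla\phi(x)\|\le3L2^{-j}d_0$ and $\|x-a\|\ge d_0/2$. Hence (3) holds within $\lceil\log_2 6\kappa\rceil$ epochs. When it holds, $\|\nabla f(x)\|\le3\sigma\|x-a\|$, and strong convexity gives
$$f(a)=\phi(a)\ge\phi(x)-\tfrac\sigma2\|x-a\|^2=f(x)+\tfrac\sigma2\|x-a\|^2\ge f(x)+\frac{\|\nabla f(x)\|^2}{18\sigma}.$$
So the anchor moves at most $18\sigma\Delta/\varepsilon^2$ times before the method stops. ∎

### B. Lower bound

We replace each link of a hard chain by a block on which the clients' projections commute. The block acts on the objective like an ordinary link, but it takes $\Omega(\sqrt\omega)$ rounds to cross.

We may assume $\omega\le\kappa/2$. Indeed, lowering $\omega$ to $\kappa/2$ shrinks the class of instances, does not decrease $\lambda_0$, and changes $\Lambda$ by at most a factor of two.

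Let $n=\lfloor\omega/4\rfloor\ge4$ and $D=\lfloor\sqrt n\rfloor$. Let $\mathcal B$ be the Euclidean space of real functions of $\zeta\in\{0,1\}^n$. Let $P_k$ be multiplication by $\zeta_k$, and put $N=\sum_kP_k$. The $P_k$ are commuting orthogonal projections, and $N$ is multiplication by the Hamming weight $|\zeta|$.

**Lemma 5**: There are $b,b'\in\mathcal B$ with the following properties.

1. $b(0)=b'(0)=1$, $\|b\|=\|b'\|\le C$, and $\|P_kb\|=\|P_kb'\|\le C/\sqrt n$ for all $k$.
2. $\langle b',pb\rangle=0$ for every polynomial $p(\zeta)$ of degree at most $D$.
3. $\langle b',(N+I)^{-1}b\rangle\ge e^{-3}$.

*Proof*: Let $\mathcal T=\{2,3\}\cup\{1,4,\dots,D^2\}$. Define $\psi$ by the partial fraction expansion
$$\frac1{z\prod_{t\in\mathcal T}(1+z/t)}=\sum_{l=0}^n\frac{\psi(l)}{z+l}. \tag{8}$$
Then $\psi(0)=1$. For $t\in\mathcal T$ we have $\psi(t)=-\prod_{t'\in\mathcal T\setminus\{t\}}(1-t/t')^{-1}$, and $\psi$ vanishes elsewhere. For $1\le j\le D$,
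$$\prod_{1\le l\le D,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(D-j)!\,(D+j)!}{2\,(D!)^2}\ge\frac12 .$$
Thus $|\psi(j^2)|\le12/|(j^2-2)(j^2-3)|$. The values $\psi(2)$ and $\psi(3)$ are bounded uniformly in $D$, because $\prod_l|1-2/l^2|$ and $\prod_l|1-3/l^2|$ have nonzero limits. Hence
$$\sum_l(1+l)|\psi(l)|\le C .$$

Set
$$b(\zeta)=\Big(|\psi(|\zeta|)|\Big/\tbinom n{|\zeta|}\Big)^{1/2},\qquad b'(\zeta)=\operatorname{sign}(\psi(|\zeta|))\,b(\zeta).$$
Then $\|b\|^2=\sum_l|\psi(l)|$ and $\|P_kb\|^2=\frac1n\sum_ll|\psi(l)|$. This proves property 1.

The left side of (8) is $O(z^{-D-3})$ at infinity, so $\sum_l\psi(l)l^r=0$ for $0\le r\le D$. The mean of a product of $r$ distinct bits over the strings of weight $l$ is $\binom lr/\binom nr$, a polynomial of degree $r$ in $l$. This proves property 2.

Property 3 follows from (8) at $z=1$, since $\sum_{t\in\mathcal T}1/t<3$. ∎

A *chain* is a $C^2$ function
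$$G(t)=\frac12\sum_{j=1}^T(t_{j+1}-t_j)^2+\sum_{j=1}^{T+1}\varphi_j(t_j),$$
where $\varphi_j'(0)=0$ for $j\ge2$ and $|\varphi_j''|\le C_0$. Here $C_0$ is a fixed absolute constant, large enough for the two chains used below. Put
$$s=c_1\min\{L/\omega,\lambda_0\}$$
for a sufficiently small absolute constant $c_1\le1$.

**Lemma 6**: Let $s>0$, and let $G$ be a chain with $\varphi_j''\ge-\sigma/(2s)$ for all $j$. There are $m$ losses of $(t,x)\in\mathbb R^{T+1}\times\mathcal B^T$ that satisfy $-\sigma I\preceq\nabla^2f_i\preceq LI$ and Assumption 2. Their mean is $sF$, where:

1. $F(0)-\inf F\le G(0)-\inf G$, $\|\nabla F(0)\|\le\|\nabla G(0)\|$, and $\|\nabla F(t,x)\|\ge c\|\nabla G(t)\|$.
2. If $G$ is $\beta$-strongly convex with $\beta\le1$, then $F$ is $c_2\beta$-strongly convex, for an absolute constant $c_2\in(0,1]$.
3. For $1\le j\le T$, the output of a span algorithm after fewer than $j\sqrt n$ rounds has $t_l=0$ for all $l>j$.

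If $\delta=0$, all pairwise Hessian commutators have norm at most $\Gamma$.

*Proof*: *A single link.* For $u,v\in\mathbb R$ and $x\in\mathcal B$, let
$$E(u,v,x)=(u-\langle b,x\rangle)^2+(v-\langle b',x\rangle)^2+\langle x,Nx\rangle .$$
Its matrix in $x$ is $M=N+bb^\top+b'b'^\top$. We have $M\succeq cI$, because
$$\sum_{\zeta\ne0}x(\zeta)^2\le\langle x,Nx\rangle,\qquad |x(0)|\le|\langle b,x\rangle|+\|b\|\sqrt{\langle x,Nx\rangle}.$$

The function $\min_xE$ is a nonnegative quadratic form in $(u,v)$. It vanishes when $u=v$: take $x$ supported at $\zeta=0$ with value $u$. So $\min_xE=\gamma(u-v)^2$ for some $\gamma$, and taking $x=0$ shows $\gamma\le1$.

Since $b-b'$ vanishes at $\zeta=0$, we have $|\langle b-b',x\rangle|\le2\|b\|\sqrt{\langle x,Nx\rangle}$. Cauchy–Schwarz then gives $(u-v)^2\le(2+4\|b\|^2)E$. Hence $\gamma\ge c$.

*The objective.* Define
$$F(t,x)=\frac12\sum_{j=1}^TE(t_j,t_{j+1},x_j)+\gamma\sum_{j=1}^{T+1}\varphi_j(t_j).$$
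Let $(Xt)_j=M^{-1}(t_jb+t_{j+1}b')$, so that $\|X\|\le C$. Completing the square gives
$$F(t,x)=\gamma G(t)+\frac12\sum_j\big\langle x_j-(Xt)_j,\ M(x_j-(Xt)_j)\big\rangle .$$
In particular $\gamma\nabla G(t)=\nabla_tF+X^\top\nabla_xF$, and property 1 follows. Property 2 follows from $\beta\|t\|^2+\|x-Xt\|^2\ge c\beta\|(t,x)\|^2$.

*The clients.* Let $P_k$ act on every block $x_j$ and as zero on $t$. Write $F=F_0+\sum_{k=1}^nF_k$, where $F_k=\frac12\|P_kx\|^2$. Form groups $1,\dots,n$ of $\lceil m/\omega\rceil$ clients each. The remaining clients, at least $m/2$ of them, form group $0$. If group $k$ contains a fraction $\pi_k$ of the clients, give each of its members the loss $sF_k/\pi_k$. The mean loss is $sF$.

Let $U$ have one column for each $j\le T$, equal to $1$ at $t_j$ and to $-b$ in block $j$. Define $U'$ in the same way with $t_{j+1}$ and $-b'$. Then
$$\nabla^2F_0=UU^\top+U'U'^\top+\gamma\operatorname{diag}(\varphi_j''),$$
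where the last term acts only on $t$. The columns of $U$ have disjoint supports, and so do those of $U'$. Lemma 5 therefore gives
$$\|\nabla^2F_0\|\le C,\qquad \|P_k\nabla^2F_0\|\le C/\sqrt n .$$

The Hessians in group $0$ have norm at most $Cs$ and are bounded below by $-\sigma I$. The others are positive semidefinite with norm at most $s\omega$. For small $c_1$, all are at most $LI$. The only nonzero commutators are between group $0$ and another group, and their norm is at most
$$C\cdot s\omega\cdot s/\sqrt n\le Cs^2\sqrt\omega . \tag{9}$$

There are now two cases, each using that $c_1$ is small.

- If $\omega^{-1/4}\Gamma^{1/2}\ge\lambda_0/2$, then (9) is at most $\Gamma$. Take $Q_i=\nabla^2f_i+\sigma I$. This case includes $\delta=0$.
- Otherwise $\delta\ge\lambda_0/2\ge Cs$. Take $Q_i=\sigma I$ in group $0$ and $Q_i=\nabla^2f_i+\sigma I$ elsewhere. These matrices commute.

In both cases each $Q_i$ is positive semidefinite and is shared by at least $m/\omega$ clients. Hence $Q_i\preceq\omega Q$, and Assumption 2 holds.

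*Progress per round.* Let $W_{j,r}$ be spanned by the coordinates $t_1,\dots,t_j$, the blocks $x_1,\dots,x_{j-1}$, and the vectors $pb$ in block $j$ with $\deg p\le r$.

Let $r\le D$. On $W_{j,r}$ we have $\langle b',x_j\rangle=0=t_{j+1}$ by Lemma 5. Since $\varphi_l'(0)=0$ for $l>j$, the map $\nabla F_0$ preserves $W_{j,r}$. For $k\ge1$, the subspace $W_{j,r}+P_kW_{j,r}$ is invariant under $P_k$ and lies in $W_{j,r+1}$.

So one round leads from $W_{j,r}$ into $W_{j,r+1}$. Also $V_0\subseteq W_{1,0}$, and $W_{j,D+1}\subseteq W_{j+1,0}$ for $j<T$. Each link thus takes at least $D+1\ge\sqrt n$ rounds, which proves property 3. ∎

**Proof of Theorem 2(a).** Suppose first that $c_2s\ge\mu$. Then $\lambda_0\ge\mu$, so $\omega s\ge c\Lambda$. Put $\beta=\mu/(c_2s)\in[1/\kappa,1]$ and $T=\lceil\beta^{-1/2}\rceil$. Let $q\in(0,1)$ solve $q+1/q=2+\beta$, so that $q\ge e^{-\sqrt\beta}$. Take the chain
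$$G(t)=\frac12\sum_{j=1}^T(t_{j+1}-t_j)^2+\frac\beta2\|t\|^2+\frac12(t_1-1)^2+\frac{1-q}2t_{T+1}^2 .$$
Its minimizer is $t_j=q^j$, and $\|\nabla G(0)\|=1$. If $t_{T+1}=0$, then $\|\nabla G(t)\|\ge\beta q^{T+1}\ge e^{-3}\beta$.

By Lemma 6, $f=sF$ is $\mu$-strongly convex. Its gradient norm stays at least $c\beta g_0\ge c\,g_0/\kappa$ until the number of rounds reaches
$$T\sqrt n\ge c\sqrt{\omega s/\mu}\ge c\sqrt{\Lambda/\mu}.$$

Now suppose $c_2s<\mu$. Then $\Lambda\le C\omega\mu$. Use the same groups on a single block $\mathcal B$. Give every client $\frac\mu2\|x\|^2-\mu\langle b,x\rangle$, and add $\frac\mu{2\pi_k}\|P_kx\|^2$ in group $k\ge1$. The Hessians commute and lie between $\mu I$ and $\mu(1+\omega)I\preceq LI$. Assumption 2 holds with $Q_i=\nabla^2f_i$.

For $R\le D$, every $x\in V_R$ has the form $pb$ with $\deg p\le R$, so $\langle b',x\rangle=0$. Since $\nabla f(x)=\mu((N+I)x-b)$, Lemma 5 gives
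$$\big|\langle\nabla f(x),(N+I)^{-1}b'\rangle\big|\ge e^{-3}\mu .$$
As $g_0=\mu\|b\|$, we get $\|\nabla f(x)\|\ge c\,g_0$. So at least $D+1\ge c\sqrt{\Lambda/\mu}$ rounds are needed. ∎

**Proof of Theorem 2(b).** Let $\Upsilon(u)=120\int_1^u\frac{v^2(v-1)}{1+v^2}\,dv$. For $0<\beta\le1$, consider
$$G(t)=\frac{\sqrt\beta}2(t_1-1)^2+\frac12\sum_{j=1}^T(t_{j+1}-t_j)^2+\beta\sum_{j=1}^T\Upsilon(t_j).$$
By [20, Lemma 2], $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$ and $|\Upsilon''|\le C$. By [20, Lemma 3], $\|\nabla G(t)\|>\beta^{3/4}/4$ whenever $t_T=t_{T+1}=0$.

Since $\lambda_0\ge\sigma$ and $L/\omega\ge2\sigma$, we have $s\ge c_1\sigma$ and $\omega s\ge c\Lambda$. Take $\beta=c_3\sigma/s$, with $c_3$ small enough that $\beta\le1$ and Lemma 6 applies.

Replace each loss by $\tau^2f_i(\cdot/\tau)$, where $\tau=C\varepsilon/(s\beta^{3/4})$. This preserves the Hessian conditions and the subspaces $V_r$. For large $C$, the gradient norm exceeds $\varepsilon$ whenever $t_T=t_{T+1}=0$. The initial gap is at most
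$$s\tau^2\Big(\frac{\sqrt\beta}2+10\beta T\Big)\le C\varepsilon^2\Big(\frac1\sigma+\frac T{\sqrt{s\sigma}}\Big).$$
Choose $T=\lfloor c\sqrt{s\sigma}\,\Delta/\varepsilon^2\rfloor$. If $\sigma\Delta/\varepsilon^2$ exceeds a large absolute constant, the gap is at most $\Delta$ and $T\ge2$. By Lemma 6, the number of rounds is at least $(T-1)\sqrt n\ge c\sqrt{\Lambda\sigma}\,\Delta/\varepsilon^2$. ∎

### C. Boundedly many penalties

**Proof of Theorem 3.** We use a Zolotarev-type argument. Take $f_i(x)=\frac12\langle x,H_ix\rangle-\langle b,x\rangle$ with $H_1,H_2$ diagonal. By induction, every vector available after $R$ rounds equals $q(H_1,H_2)b$, where
$$q(u,v)=\frac{p(u,v)}{\prod_j(u+\rho_j)^R(v+\rho_j)^R}$$
and $p$ is a real polynomial of degree at most $(J+1)R$ in each variable. The gradient there is $-r(H_1,H_2)b$, with $r=1-\frac{u+v}2q$. In each variable, $r$ has at most $S=(J+1)R+1$ poles counted with multiplicity. They lie among the points $-\rho_j$ and $\infty$.

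Let $T=\kappa^{1/(J+1)}$. One of the $J+1$ intervals $(\mu T^k,\mu T^{k+1})$, $0\le k\le J$, contains no $\rho_j$. Rescale so that its closure is $\mathcal I=[1,T]$.

The map $w(z)=\sqrt{(1-z)/(T-z)}$ sends the complement of $\mathcal I$ in the Riemann sphere conformally onto the right half-plane. It sends the poles to points $w_l\in(0,\sqrt{2/T}]\cup[1/\sqrt2,1]$. At $z=\pm\mathrm i\sqrt T$ we have $|w|=T^{-1/4}$, and hence
$$\Big|\frac{w+w_l}{w-w_l}\Big|\le\frac{1+\sqrt2\,T^{-1/4}}{1-\sqrt2\,T^{-1/4}}\le e^{4T^{-1/4}} .$$

Multiplying $r$ by the factors $(w-w_l)/(w+w_l)$ removes its poles in one variable, and these factors have modulus at most one. Applying the maximum principle in each variable in turn gives
$$1=\big|r(\mathrm i\sqrt T,-\mathrm i\sqrt T)\big|\le e^{8ST^{-1/4}}\max_{\mathcal I^2}|r| .$$
Thus $E:=\min_r\max_{\mathcal I^2}|r|\ge e^{-8ST^{-1/4}}$.

The functions $r$ form a finite-dimensional affine space. By duality for best uniform approximation and Carathéodory's theorem, there are finitely many points $(u_l,v_l)\in\mathcal I^2$ and real weights $a_l$ with $\sum_l|a_l|=1$ and $\sum_la_lr(u_l,v_l)=E$ for every $r$.

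Undo the rescaling, and set $H_1=\operatorname{diag}(u_l)$, $H_2=\operatorname{diag}(v_l)$ and $b_l=\sqrt{|a_l|}$. Then $g_0=1$, and Cauchy–Schwarz gives $\|r(H_1,H_2)b\|\ge E$ for every $r$. ∎
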